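# A SHORT COMPLEXITY PROOF FOR A LARGE-UPDATE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Cho's iteration bound for a primal-dual method for semidefinite optimization with a finite kernel function and the default step size. The arithmetic-geometric mean inequality for eigenvalues shows that a step of the method is a gradient step on the spectrum, up to a small error. The rest is scalar calculus. Under Cho's hypotheses, we obtain $4/5$ of the published bound for the number of steps until $n\mu<\varepsilon$. If the final recentering is also counted, the published bound holds for $\varepsilon\le n/25$, and it can fail for $\varepsilon$ near $n$. We also show that the published estimate of the proximity after a barrier update is incorrect, and prove the iteration bound without it.

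**Key words:** *semidefinite optimization, large-update method, finite kernel function, iteration bound, arithmetic-geometric mean inequality*

**Mathematics Subject Classification:** *90C22, 90C51, 15A42*

---

## 1 Introduction

Given $C,A_1,\dots,A_m\in\mathbf S^n$ and $b\in\mathbf R^m$, we study the semidefinite optimization (SDO) problem

$$\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\}\tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

Peng, Roos and Terlaky [8] developed large-update interior-point methods based on self-regular kernel functions. Bai, El Ghami and Roos introduced a kernel that is finite at the boundary [1] and a general scheme of analysis [2] for linear optimization. These were extended to SDO in [6] and [5], respectively. Cho [4] added a parameter $q$ to the finite kernel and obtained an explicit iteration bound [4, Theorem 4.9], of order $\sqrt n\log n\log\frac n\varepsilon$ for fixed $q$.

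The proof in [4] follows that scheme. It uses a matrix form of exponential convexity from [8], the step-size and growth estimates of [2], and two inverse functions associated with the kernel.

Our aim is a proof that needs none of these tools and never differentiates a matrix function. We compare the new spectrum with that of the average of the scaled primal and dual iterates. This average commutes with the old scaled iterate, so its eigenvalues are explicit. An inequality of Bhatia and Kittaneh [3] shows that all the differences have the same sign, and a trace identity then bounds their sum. Working with the spectrum of the scaled iterate is the classical $v$-space approach; see [9]. We have not found this particular comparison in the literature on kernel functions.

Section 2 describes the algorithm and Section 3 collects the scalar estimates. Section 4 contains two theorems. Theorem 4.3 proves Cho's bound under the hypothesis of [4, Theorem 4.9] that the proximity stays below the quantity appearing in the bound. The estimate offered for this hypothesis in [4] is incorrect, so Theorem 4.4 shows that it can be dropped.

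Notation: $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices, $\mathbf E$ is the identity, and $U\bullet W=\mathbf{Tr}(UW)$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\lambda_k$ for the $k$th largest eigenvalue, and $\log$ for the natural logarithm. Scalar functions act on symmetric matrices through their eigenvalues.

## 2 Preliminaries

As in [4], the $A_i$ are linearly independent and a strictly feasible point $(X,y,S)$ is available. For $\mu>0$, the Nesterov–Todd scaling [7] is given by

$$D:=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2},\qquad V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$

Thus $V^2$ is similar to $XS/\mu$. For the kernel function $\psi$ of Section 3, put $\Psi(V):=\mathbf{Tr}\,\psi(V)$ and $\bar A_i:=DA_iD/\sqrt\mu$. The search direction is defined by

$$\bar A_i\bullet D_X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V),\tag{2.1}$$

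with $\Delta X:=\sqrt\mu\,DD_XD$ and $\Delta S:=\sqrt\mu\,D^{-1}D_SD^{-1}$. The first two equations preserve the linear constraints and imply $D_X\bullet D_S=0$.

---

**Primal-Dual Algorithm for SDO** [4]

```text
Input: τ ≥ 1, 0 < ε < n, 0 < θ < 1, μ = 1,
       and a strictly feasible (X, y, S) with Ψ(V) ≤ τ.
while nμ ≥ ε do                       (outer iteration)
    μ := (1 − θ)μ
    while Ψ(V) > τ do                 (step)
        solve (2.1)
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS), with α from (3.3)
```

---

We need one matrix inequality. It is due to Bhatia and Kittaneh [3], and we include a proof for completeness.

**Lemma 2.1.** *If $U,W\succ0$, then $\sqrt{\lambda_k(UW)}\le\lambda_k\big(\tfrac12(U+W)\big)$ for $1\le k\le n$.*

*Proof.* Let $t=\sqrt{\lambda_k(UW)}$. The matrix $U^{1/2}WU^{1/2}-t^2\mathbf E$ has at least $k$ nonnegative eigenvalues, hence so does the congruent matrix $W-t^2U^{-1}$. Since $U+t^2U^{-1}\succeq2t\mathbf E$, we have $U+W-2t\mathbf E\succeq W-t^2U^{-1}$. Therefore $\lambda_k(U+W)\ge2t$. □

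## 3 Kernel Functions

The kernel function of [4] is

$$\psi(t):=\frac{(\log q)(t^2-1)}2+\frac{q^{\sigma(1-t)}-1}\sigma,\qquad t>0.$$

From now on we assume

$$q\ge e,\qquad L\ge8,\qquad\sigma\ge1+2\log(1+L),\tag{3.1}$$

and write

$$a:=\log q\ge1,\qquad s:=a\sigma>5,\qquad h:=\frac1{7as}<\frac1{35}.$$

Then $\psi=a\phi$, where $\phi$ is the kernel of [1] with parameter $s$:

$$\phi(t)=\frac{t^2-1}2+\frac{e^{s(1-t)}-1}s,\qquad\phi'(t)=t-e^{s(1-t)},\qquad\phi''(t)=1+se^{s(1-t)}.\tag{3.2}$$

Put $\Phi(v):=\sum_i\phi(v_i)$, so that $\Psi(V)=a\Phi(v)$ when $v$ is the vector of eigenvalues of $V$. The default step size [4, (4.5)] is

$$\alpha:=\frac{2h}{\|\psi'(V)\|}.\tag{3.3}$$

The first two lemmas are versions of standard facts; compare [4, Lemmas 3.3 and 4.6].

**Lemma 3.1.** *For $t>0$, we have $(t-1)^2\le2\phi(t)\le\phi'(t)^2$.*

*Proof.* We have $\phi(1)=\phi'(1)=0$ and $\phi''\ge1$. This gives the first inequality, and also $\phi'(t)^2=2\int_1^t\phi'\phi''\ge2\phi(t)$. □

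**Lemma 3.2.** *If $\phi(t)\le\frac{s+1}2L$, then $t>2h$.*

*Proof.* Let $\eta=e^{(s-1)/2}$, so that $\eta\ge1+L\ge9$. The ratio $s(s+1)/\eta$ decreases for $s\ge4$ and is less than $4$ at $s=1+2\log9<5.4$. Hence $2\eta\ge s(s+1)/2$. If $t\le2h$, then $st\le2/7$. Since $e^{5/7}>2$,

$$s\phi(t)\ge2\eta^2-1-\frac s2\ge\frac{s(s+1)}2(1+L)-1-\frac s2>\frac{s(s+1)}2L.\qquad\square$$

The next lemma is needed only for Theorem 4.4.

**Lemma 3.3.** *Let $0<\theta<1$, $\beta=(1-\theta)^{-1/2}$ and $\omega(t)=\phi(t)-\phi(\max\{1,t/\beta\})$. There is a $\kappa$ with $0<\kappa\le\min\{s+1,2/\theta\}$ such that*

*(i) $\omega(t)\le\frac{\kappa\theta}4(t^2-1)$ for $t\ge1$;*

*(ii) $\kappa\,\omega(t)\le\phi'(t)^2$ for $t>0$.*

*Proof.* For $t\ge1$ put $z=1-t^{-2}$ and $p(z)=\phi'(t)/t$. Then $p(0)=0$, $p<1$, and $p'(z)=\frac12t(1+st)e^{s(1-t)}$. The last expression is positive, and its logarithmic derivative in $t$ is at most $2/t-s<0$. So $p$ is increasing and concave, which gives

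$$\min\{z_1,z_2\}\,p(z_1)\le z_1\,p(z_2),\qquad z_1,z_2\in[0,1).\tag{3.4}$$

Take $\kappa=2p(\theta)/\theta$. Then $\kappa\le2/\theta$ and $\kappa\le2p'(0)=s+1$. Integrating $\phi'(x)\le p(z)x$ from $\max\{1,t/\beta\}$ to $t$ gives

$$\omega(t)\le\tfrac12t^2p(z)\min\{z,\theta\}.$$

Now (3.4) with $(z_1,z_2)=(z,\theta)$ gives (i), and with $(z_1,z_2)=(\theta,z)$ it gives (ii) for $t\ge1$. For $t<1$ we have $\omega=\phi$ and $\phi''\ge s+1\ge\kappa$ on $[t,1]$, so (ii) follows as in Lemma 3.1. □

## 4 Complexity Results

Consider one step from a strictly feasible point whose scaled eigenvalues $v$ satisfy

$$\frac1a<\Phi(v)\le\frac{s+1}2L.\tag{4.1}$$

Put $G:=\|\nabla\Phi(v)\|$ and $g:=\nabla\Phi(v)/G$. By Lemma 3.1,

$$G\ge\sqrt{2\Phi(v)}>1.4/a.\tag{4.2}$$

**Lemma 4.1.** *Under (4.1), the new point is strictly feasible, and its scaled eigenvalues $w$ can be numbered so that*

$$w=v-hg-\xi,\qquad\xi\ge0,\qquad\|\xi\|\le0.27h.$$

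*Proof.* Write $V+\alpha D_X=M+N$ and $V+\alpha D_S=M-N$. By (2.1), (3.3) and $D_X\bullet D_S=0$,

$$M=V-h\frac{\psi'(V)}{\|\psi'(V)\|},\qquad\|N\|=\frac\alpha2\|D_X-D_S\|=\frac\alpha2\|D_X+D_S\|=h.$$

The eigenvalues of $M$ are $\hat v_i=v_i-hg_i$, and they all exceed $2h$. Indeed, if $v_i\le1$, then $\hat v_i\ge v_i>2h$ by Lemma 3.2, and otherwise $\hat v_i>1-h>2h$. Hence $M\pm N\succ0$, which proves strict feasibility.

The $w_i^2$ are the eigenvalues of $(M+N)(M-N)$. Number the $w_i$ in the same order of size as the $\hat v_i$. Lemma 2.1 and the trace give

$$w_i\le\hat v_i,\qquad\sum_i(\hat v_i^2-w_i^2)=\mathbf{Tr}\,M^2-\mathbf{Tr}(M^2-N^2)=h^2.$$

In particular $w_i^2\ge\hat v_i^2-h^2>3h^2$. So $\xi:=\hat v-w\ge0$ satisfies

$$\|\xi\|\le\sum_i\frac{\hat v_i^2-w_i^2}{\hat v_i+w_i}\le\frac h{2+\sqrt3}<0.27h.\qquad\square$$

**Lemma 4.2.** *Under (4.1), we have $\Phi(w)\le\Phi(v)-\frac58hG$.*

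*Proof.* Let $d=w-v$, so that $\|d\|\le1.27h$. By (3.2), $e^{s(1-v_i)}\le1+G$. Also $e^{1.27sh}\le e^{1.27/7}<1.2$. Hence, for $t$ between $v_i$ and $w_i$, (4.2) gives

$$h\phi''(t)\le\frac{1+1.2s(1+G)}{7as}\le\frac{1.4/a+1.2G}7<\frac G3.\tag{4.3}$$

Apply Taylor's formula and complete the square. Since $d+3hg=2hg-\xi$,

$$\Phi(w)-\Phi(v)\le G\,g^Td+\frac G{6h}\|d\|^2=\frac G{6h}\big(\|2hg-\xi\|^2-9h^2\big)\le\frac{2.27^2-9}6\,hG\le-\frac58hG.\qquad\square$$

To state the theorems, define

$$\Gamma(L):=14\sqrt2\,(\log q)^{3/2}\sigma\sqrt L,\qquad T:=\frac1\theta\log\frac n\varepsilon,\qquad\tilde\Psi_0:=\frac{\log q}{2(1-\theta)}\Big(\theta\sqrt n+\sqrt{\frac{2\tau}{\log q}}\Big)^2.$$

The bound in [4, Theorem 4.9] is $\lceil\Gamma(\tilde\Psi_0)T\rceil$. It is stated for $L=\tilde\Psi_0$ and $\Psi(V)\le L$, with equality for $\sigma$ in (3.1) and an upper limit on $q$. We need neither of the last two restrictions.

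**Theorem 4.3.** *Assume (3.1), and suppose that $\Psi(V)\le L$ immediately after each update of $\mu$. Then all iterates of the algorithm are strictly feasible, and each outer iteration contains at most $\frac45\Gamma(L)$ steps. Consequently:*

*(i) at most $\frac45\Gamma(L)T$ steps are taken before $n\mu<\varepsilon$ holds;*

*(ii) including the recentering after the last update, at most $\frac45\Gamma(L)\lceil T\rceil$ steps are taken. This is at most $\Gamma(L)T$ when $T\ge16/5$, in particular when $\varepsilon\le n/25$.*

*Proof.* An outer iteration starts with $\Phi\le L/a$, and a step is taken only when $\Phi>\tau/a\ge1/a$. By Lemma 4.2, $\Phi$ decreases, so (4.1) holds at every step. By (4.2) and $\sqrt{1-x}\le1-x/2$,

$$\sqrt{\Phi(w)}\le\sqrt{\Phi(v)}-\frac{5\sqrt2}{16}h.$$

The number of steps in the outer iteration is therefore at most

$$\frac{16\sqrt{L/a}}{5\sqrt2\,h}=\frac45\Gamma(L).$$

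Since $n(1-\theta)^{\lceil T\rceil}<ne^{-\theta T}=\varepsilon$, there are at most $\lceil T\rceil$ updates. Fewer than $T$ outer iterations precede the last update. This proves (i) and (ii). □

With $L=\tilde\Psi_0$ this gives Cho's bound. However, the hypothesis $\Psi(V)\le\tilde\Psi_0$ can fail, as Remark 4.6 shows. We now prove the same bound without it.

**Theorem 4.4.** *Assume (3.1) with $L\ge\tilde\Psi_0$. Then all conclusions of Theorem 4.3 hold with $\Gamma(\tilde\Psi_0)$ in place of $\Gamma(L)$, with no hypothesis on $\Psi(V)$ after the updates.*

*Proof.* Take $\beta,\omega,\kappa$ from Lemma 3.3, and put

$$r=\sqrt{2\tau/a},\qquad R=\beta(\theta\sqrt n+r)=\sqrt{2\tilde\Psi_0/a}.$$

Let $u$ be the scaled spectrum just before an update, and let $\bar u_i=\max\{1,u_i\}$. Then $\Phi(u)\le r^2/2$, and $\|\bar u\|\le\sqrt n+r$ by Lemma 3.1. The update replaces $u$ by $\beta u$.

We have $\phi(\beta u_i)\le\phi(u_i)+\omega(\beta\bar u_i)$. This is an equality if $u_i\ge1$, and otherwise it follows from $\phi(\beta u_i)\le\max\{\phi(u_i),\phi(\beta)\}$. Summing and using Lemma 3.3(i),

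$$\Phi(\beta u)-\frac{r^2}2\le\frac{\kappa\beta^2}4\big(\theta^2n+2\theta r\sqrt n+\theta r^2\big)\le\frac\kappa4R^2.\tag{4.4}$$

Since $\kappa\theta\le2$ and $\max\{\kappa,4\}\le s+1$, the first inequality also gives

$$\Phi(\beta u)\le\frac{\kappa\beta^2}4\big(\theta^2n+2\theta r\sqrt n\big)+\beta^2r^2\le\frac{s+1}4R^2\le\frac{s+1}2L.$$

Hence (4.1) again holds at every step.

Each step satisfies $w_i\le v_i-hg_i\le\max\{1,v_i\}$. Indeed, for $v_i<1$, (4.3) gives $-hg_i\le h\phi''(v_i)(1-v_i)/G\le1-v_i$. Thus $v_i\le\beta\bar u_i$ throughout the outer iteration, and so $\phi(\max\{1,v_i/\beta\})\le\phi(u_i)$. By Lemma 3.3(ii),

$$x:=\Phi(v)-\frac{r^2}2\le\sum_i\omega(v_i)\le\frac{G^2}\kappa.$$

Steps are taken while $x>0$. By Lemma 4.2, the successive values satisfy $x_{k+1}\le x_k-c\sqrt{x_k}$, where $c=\frac58h\sqrt\kappa$.

Suppose that $K\ge2$ steps are taken. Then $x_{K-1}>0$ forces $\sqrt{x_{K-2}}>c$, and each earlier step lowers $\sqrt x$ by at least $c/2$. Hence $\sqrt{x_0}>Kc/2$, and (4.4) gives

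$$K<\frac{8R}{5h}=\frac45\Gamma(\tilde\Psi_0).$$

The right side exceeds $1$, so it also bounds $K\le1$. The outer iterations are counted as before. □

**Remark 4.5.** For fixed $q$ and $\theta$ and $\tau=\mathcal O(n)$, take $L=\max\{8,\tilde\Psi_0\}$ and $\sigma=1+2\log(1+L)$. For $\varepsilon\le n/25$, Theorem 4.4 gives $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ steps in total.

If only this order is wanted, Theorem 4.3 suffices. The exponential term in (3.2) is decreasing, so $\phi(\beta t)\le\phi(t)+\frac12(\beta^2-1)t^2$. By Lemma 3.1, after each update

$$\Psi(V)\le\tau+\frac{a\theta}{2(1-\theta)}\Big(\sqrt n+\sqrt{2\tau/a}\Big)^2=\mathcal O(n),$$

and the larger of this bound and $8$ may serve as $L$.

**Remark 4.6.** One example explains the three places where our statements differ from those of [4]. Let $n\ge4$, $C=\mathbf E$ and $b_i=\mathbf{Tr}A_i$, and start from $X=S=\mathbf E$, $y=0$. Take $\tau=1$, $\theta=3/4$, $L=\tilde\Psi_0$ and $\sigma=1+2\log(1+L)$. The first update gives $V=2\mathbf E$.

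(a) For $q=e$ and $n=1600$, we have $\Psi(2\mathbf E)>n(\frac32-\frac1\sigma)>2080$, whereas $\tilde\Psi_0<1974$. This contradicts [4, Theorem 4.3].

(b) A step moves $v$ by at most $1.27h$, and $\Psi(V)\le1$ requires $\sum_i(v_i-1)^2\le2$. So the first outer iteration contains more than

$$5(\sqrt n-\sqrt2)(\log q)^2\sigma\tag{4.5}$$

steps. On the other hand, $\lceil\Gamma(\tilde\Psi_0)T\rceil=1$ for $\varepsilon$ close to $n$. A restriction on $T$ is therefore necessary if the final recentering is counted. This is so even for $n=4$ and $q=e$, where $\Psi(2\mathbf E)<6<L$.

(c) For $\tau=\mathcal O(n)$ and fixed $\theta$, we have $\Gamma(\tilde\Psi_0)=\mathcal O((\log q)^2\sigma\sqrt n)$. By (4.5), the exponent $2$ cannot be lowered. The factor $(\log q)^{3/2}$ in [4, Remark 4.10] is thus valid for fixed $q$, but not uniformly in $q$.
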